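# Quantifying the Noise Required for Truthfulness in Distributed Aggregative Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract—** Payment-free methods for distributed aggregative optimization discourage false reports by injecting noise into every message. We ask whether noise is needed for this purpose, and how much. In a large network, the smallest bound on the gain from lying that an algorithm with $b$ random bits can guarantee is $\Theta(2^{-b})$, for nonconvex, convex, and strongly convex objectives alike. Thus no deterministic algorithm becomes truthful as the network grows, while $\log_2(1/\eta)+O(1)$ bits for the entire network limit the gain to $\eta$. The lower bound applies to every algorithm that respects the reported constraints, and it shows that noise which averages out over the agents does not help. When the agents are coupled through a public price map, noise can be dispensed with if and only if that map is monotone. For $m$ agents and an aggregate of fixed dimension at least two, we also prove that the best truthfulness level under unlimited noise is $\Theta(m^{-2/3})$ for convex problems and $\Theta(m^{-1/2})$ for nonconvex ones. Electric-vehicle charging needs no noise: its exact optimum is $O(1/m)$-truthful.

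## I. Introduction

Many networked decision problems, such as electric-vehicle (EV) charging and warehouse placement, couple the agents only through an average. Following [2], they take the form
$$
\min_{x^i\in\mathcal X_i}\ F(x)=\sum_{i=1}^m f_i(x^i,\phi(x)),\qquad \phi(x)=\frac1m\sum_{i=1}^m g_i(x^i). \tag{1}
$$
Only agent $i$ knows $\mathcal P_i=(f_i,g_i,\mathcal X_i)$, so it can run a distributed algorithm on false data to lower its own cost.

Chen, Egerstedt, and Wang [1] study this issue through $\eta$-truthfulness, which requires that no lie reduce an agent's expected cost by more than $\eta$. Their algorithm adds Laplace noise to all shared variables and satisfies $\epsilon$-joint differential privacy. They obtain $\eta=(L_{f,1}+L_{f,2}L_g)D_{\mathcal X}+2\epsilon D_f$, where the $L$'s are Lipschitz constants, $D_{\mathcal X}$ is the diameter of the feasible set, and $D_f$ bounds the costs. The first term already bounds the variation of $f_i$ over the feasible set, so every algorithm with feasible outputs meets this guarantee. What the noise contributes is therefore left open. Later work on strategic agents in distributed optimization turns to payments [3], [4].

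The use of privacy noise for incentives goes back to McSherry and Talwar [5]. Kearns et al. [6] showed that computing an equilibrium privately yields an approximately truthful mediator for a large game, and that mediators cannot in general implement exact equilibria. Cummings et al. [7] obtained an incentive error of $\tilde O(\sqrt d\,m^{-1/3})$ for $d$-dimensional aggregative games. These results do not exclude noise-free algorithms that output something other than an exact equilibrium. Randomization also helps against manipulation in voting [8], but for convex preferences on a line the deterministic median rule is already truthful [9]. The number of random bits needed for privacy is studied in [10]. Such lower bounds do not transfer to our question, because a truthful algorithm need not be private.

We determine how much noise truthfulness itself requires in (1). Our contributions are the following.

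- We prove that every algorithm with $b$ random bits has $\eta=\Omega(2^{-b})$, however many agents there are (Theorem 3). The hard problems are strongly convex quadratics, and the only lie used is to shrink a constraint set. Additional noise does not help unless it makes the aggregate itself fluctuate.
- We give an algorithm without an aggregator that attains $\eta=O(2^{-b})+o(1)$ as $m\to\infty$, even for nonconvex problems (Theorem 1). Its cost per agent is asymptotically no worse than that of the best equilibrium.
- We prove that $O(\log m)$ bits give $\eta=O(m^{-1/2})$ for nonconvex problems and $\eta=O(m^{-2/3})$ for convex problems. For $d\ge2$, no amount of noise improves either rate (Theorem 2).
- For coupling through a price map, we prove a dichotomy (Theorem 4). A monotone map needs no random bits, and every other map needs $\log_2(1/\eta)+O(1)$.

Sec. II states the problem and Sec. III presents the algorithm. Sec. IV analyzes truthfulness and accuracy, and Sec. V establishes when noise is necessary. Sec. VI treats EV charging, and Sec. VII concludes.

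*Notations:* We write $[m]=\{1,\dots,m\}$ and $[a]_+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$, and $\nabla_1f,\nabla_2f$ are the partial gradients of $f(x,\psi)$. The Wasserstein distance $W_1(Y,Y')$ is the least value of $\mathbb E\|Y-Y'\|$ over all couplings of $Y$ and $Y'$. Implicit constants depend only on $d$ and $L$ below, and on the price map when there is one.

## II. Preliminaries and Problem Statement

### A. Distributed aggregative optimization

The agents communicate over a connected undirected graph. Fix the dimension $d$ of the aggregate, and let $Q=[-1,1]^d$, with diameter $D=2\sqrt d$. We use the regularity conditions of [1] with uniform constants.

**Assumption 1.** Each $\mathcal X_i$ is nonempty, compact, and convex, and $g_i$ maps $\mathcal X_i$ into $Q$. The functions $f_i$ and $\nabla f_i$ are $L$-Lipschitz on $\mathcal X_i\times Q$, and $g_i$ and $\nabla g_i$ are $L$-Lipschitz on $\mathcal X_i$. Here $L\ge100$ is fixed.

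The *nonconvex class* contains all such problems. The *convex class* requires each $f_i$ to be jointly convex and each $g_i$ to be affine. The *strongly convex class* also requires $f_i(x,\psi)-\frac12\|x\|^2$ to be jointly convex. In the last two classes, $F$ is convex and strongly convex, respectively.

### B. Truthfulness and random bits

An algorithm for a class maps each reported problem in the class to a possibly random decision that satisfies the reported constraints. Two problems are *adjacent* if they differ in the data of one agent.

**Definition 1** ($\eta$-truthfulness [1]). An algorithm is $\eta$-truthful if, whenever $\mathcal P$ and $\mathcal P'$ differ only in entry $i$ and $\mathcal X_i'\subseteq\mathcal X_i$, their outputs $x$ and $x'$ satisfy
$$
\mathbb E f_i(x^i,\phi(x))\le \mathbb E f_i(x'^i,\phi(x'))+\eta .
$$
Both sides use the true $f_i$ and the true $\phi$.

The inclusion ensures that the liar's assigned decision is feasible. As in the formal definition of [1], agents falsify their inputs and otherwise follow the protocol.

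**Definition 2.** A *$b$-bit algorithm* is a deterministic function of the reports and of a seed $k$ that is uniform on $\{0,\dots,N-1\}$, where $N=2^b$. For a given class, $\eta^*(m,b)$ is the infimum of those $\eta$ for which an $\eta$-truthful $b$-bit algorithm exists.

### C. Equilibria and stability

Let $V_i(s)=\min_{x\in\mathcal X_i}f_i(x,s)$, which is $L$-Lipschitz on $Q$. A minimizer is a *best response* to $s$. We call $x$ an *equilibrium* if, for some $s\in Q$ with $\|\phi(x)-s\|\le dD/m$, every $x^i$ is a best response to $s$.

**Lemma 1.** Under Assumption 1, an equilibrium exists.

*Proof:* See Appendix A.

The next lemma adapts the argument of [6, Theorem 1], replacing privacy by a weaker form of stability. We write $\phi'$ for the aggregate formed from the functions reported in $\mathcal P'$.

**Lemma 2.** Suppose that an algorithm satisfies
$$
\mathbb E\big[f_i(x^i,\phi(x))-V_i(\phi(x))\big]\le r,\qquad W_1\big(\phi(x),\phi'(x')\big)\le\omega
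$$
for all agents and all adjacent problems. Then it is $(r+L\omega+LD/m)$-truthful.

*Proof:* The aggregate realized after a lie differs from $\phi'(x')$ only in the liar's summand, hence by at most $D/m$. The liar's expected cost is therefore at least $\mathbb EV_i(\phi'(x'))-LD/m$, which is at least $\mathbb EV_i(\phi(x))-L\omega-LD/m$. Its truthful cost is at most $\mathbb EV_i(\phi(x))+r$. ∎

**Remark 1.** This proof also covers a liar that reports an arbitrary constraint set, observes the output, and then takes any decision in its true set. All our upper bounds hold against such a liar. Our lower bounds use only the lies allowed by Definition 1.

## III. Truthful Algorithm Design with Few Random Bits

Each agent first compresses its data into a finite label. Fix $0<\varepsilon\le1$ and an $\varepsilon$-net $G\subset Q$ with $|G|=O(\varepsilon^{-d})$. The label $\ell_i=(A_i,U_i)$ has two parts. The set $A_i$ consists of all $(s,y)\in G^2$ for which some $x\in\mathcal X_i$ satisfies
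$$
f_i(x,s)\le V_i(s)+2L\varepsilon,\qquad \|g_i(x)-y\|\le\varepsilon. \tag{2}
$$
For $s\in G$, the number $U_i(s)$ is $V_i(s)-V_i(0)$ rounded down to a multiple of $L\varepsilon$.

Every $s\in G$ is the first entry of some pair in $A_i$, and $|U_i|\le LD$. Let $M=\exp(O(\varepsilon^{-2d}))$ be the number of labels with these two properties, and put $\theta=MN/m$. For a list $\ell=(\ell_1,\dots,\ell_m)$ of such labels, define
$$
R_\ell(s)=\min\Big\{\Big\|s-\frac1m\sum_iy^i\Big\|:(s,y^i)\in A_i\text{ for all }i\Big\},\qquad U_\ell(s)=\frac1m\sum_iU_i(s). \tag{3}
$$
If label $a$ occurs $n_a$ times in $\ell$, the *coarse histogram* for seed $k$ is
$$
H_k(\ell)=\big(\lfloor (n_a+k)/N\rfloor\big)_a .
$$
In the algorithm, "first" refers to fixed public orderings.

---

**Algorithm 1** (for agent $i$)

1. **Input:** $\mathcal P_i$ and the public parameters $m,b,\varepsilon,G$.
2. Compute $\ell_i$, and exchange labels with neighbors until the list $\ell$ is known.
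3. Receive the seed $k$, which is drawn once and relayed in the same way.
4. Let $\tilde\ell$ be the first list with $H_k(\tilde\ell)=H_k(\ell)$.
5. Let $s$ be the first minimizer of $U_{\tilde\ell}$ on $\{s\in G:R_{\tilde\ell}(s)\le2\varepsilon+dD/m+\theta D\}$.
6. Let $(y^1,\dots,y^m)$ be the first tuple attaining $R_\ell(s)$ in (3).
7. Output a decision $x^i$ satisfying (2) for $(s,y^i)$.

---

All agents obtain the same results in Lines 4–6, so no aggregator is required. The seed staggers the points at which the counts are rounded. As a result, one agent can change $s$ for at most two seeds, whatever the number of labels. Randomly shifted rounding is a familiar way to save random bits [11], and related rounding schemes appear in [10].

**Remark 2.** Our algorithms establish what is achievable. They use exhaustive search and exact local minimization, and they provide no privacy.

## IV. Truthfulness and Accuracy Analysis

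**Theorem 1.** Let $m$ be sufficiently large and $2^b\le m^{1/4}$. For a suitable $\varepsilon$, Algorithm 1 has the following properties on the nonconvex class.

(i) It is $\eta$-truthful with $\eta=2LD\,2^{-b}+O\big((\log m)^{-1/(2d)}\big)$.

(ii) For every seed and every equilibrium $x_0$, its output satisfies
$$
\tfrac1mF(x)\le\tfrac1mF(x_0)+O\big((\log m)^{-1/(2d)}\big).
$$

*Proof:* See Appendix B.

Theorem 3 will show that the dependence on $b$ is optimal. The dependence on $m$ is slow, but the next result removes this drawback by using $d$ times as many bits.

**Theorem 2.** (i) For every $b\ge0$,
$$
\eta^*(m,b)=\begin{cases}O(2^{-b/d}+m^{-1/2})&\text{in the nonconvex class},\\ O(2^{-b/d}+m^{-2/3})&\text{in the convex and strongly convex classes}.\end{cases}
$$

(ii) Let $d\ge2$ and $m\ge200$. Every $\eta$-truthful algorithm, regardless of its noise, has $\eta=\Omega(m^{-1/2})$ on the nonconvex class and $\eta=\Omega(m^{-2/3})$ on the convex class.

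*Proof:* See Appendix C.

**Remark 3.** The nonconvex upper bound uses only compactness, continuity, and the Lipschitz condition in the aggregate. It therefore covers the finite action sets of [7]. For fixed $d$, it improves their incentive error from $\tilde O(m^{-1/3})$ to $O(m^{-1/2})$. Their algorithm is also private and optimizes a linear objective, which this one does not.

## V. Necessity of Noise

### A. Tradeoff between noise and truthfulness

In this subsection, an algorithm may use arbitrary further noise in addition to its $b$-bit seed. On a finite family of problems, we measure the effect of that noise by the *residual variance*
$$
v=\max_{\mathcal P}\ \mathbb E\big\|\phi(x)-\mathbb E[\phi(x)\mid k]\big\|^2 .
$$
A $b$-bit algorithm has $v=0$. If $b=0$, then $v$ is the largest variance of the aggregate.

A truthful algorithm need not be stable or compute an equilibrium. For instance, it may hold an agent at a poor decision by threatening to move the aggregate if that agent changes its report. To cover all such algorithms, we use backward induction on the set of agents that commit to a single decision. Backward induction over commitments is a classical tool for coordination games [12]. The point here is that errors are squared at each step, so they do not accumulate over the $m$ agents.

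**Lemma 3.** Let $\phi(x)=\frac1m\sum_ix^i$, and let $f_1,\dots,f_m$ be convex on $[-1,1]^2$ with $100$-Lipschitz gradients. For $e\in\{-1,1\}$, put $\alpha_i^e=-e\nabla_1f_i(e,e)$ and $\beta_i^e=e\nabla_2f_i(e,e)$. Suppose that, for both values of $e$ and all $i$,
$$
\alpha_i^e\ge\frac12,\qquad\beta_i^e\ge0,\qquad\frac1m\sum_{j}\frac{\beta_j^e}{\alpha_j^e}\le0.95. \tag{4}
$$
For $S\subseteq[m]$, let $\mathcal P^{e,S}$ have $\mathcal X_i=\{e\}$ for $i\in S$ and $\mathcal X_i=[-1,1]$ otherwise. Every algorithm that is $\eta$-truthful on this family satisfies
$$
\eta+50v>c_0\,2^{-b},\qquad c_0=1/320000. \tag{5}
$$

*Proof:* Fix $e$, and let $\mathbb E_S$ denote expectation on input $\mathcal P^{e,S}$. Put $u_i=1-ex^i\ge0$ and $w=1-e\phi(x)$. On this input, $w=\frac1m\sum_{i\notin S}u_i$. Convexity gives
$$
f_i(x^i,\phi(x))\ge f_i(e,e)+\alpha_i^eu_i-\beta_i^ew .
$$
Smoothness and $\beta_i^e\ge0$ give
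$$
f_i(e,\phi(x))\le f_i(e,e)+50w^2 .
$$
An agent $i\notin S$ can report the constraint set $\{e\}$. Truthfulness therefore implies
$$
\alpha_i^e\,\mathbb E_Su_i-\beta_i^e\,\mathbb E_Sw\le50\,\mathbb E_{S\cup\{i\}}w^2+\eta .
$$
Dividing by $m\alpha_i^e$, summing over $i\notin S$, and using (4), we obtain
$$
\mathbb E_Sw\le2000\max_{i\notin S}\mathbb E_{S\cup\{i\}}w^2+40\eta\qquad(S\ne[m]). \tag{6}
$$

On any input, the $N$ numbers $a_k=\mathbb E[w\mid k]$ are nonnegative. Hence
$$
\mathbb Ew^2\le\frac1N\sum_ka_k^2+v\le N(\mathbb Ew)^2+v .
$$
With $\zeta=\eta+50v$, inequality (6) yields
$$
\mathbb E_Sw\le2000N\max_{i\notin S}\big(\mathbb E_{S\cup\{i\}}w\big)^2+40\zeta .
$$

Suppose that $\zeta\le c_0/N$. Then $2000N(80\zeta)^2\le40\zeta$. Since $\mathbb E_{[m]}w=0$, downward induction on $|S|$ gives $\mathbb E_Sw\le80\zeta$ for all $S$.

The problems $\mathcal P^{1,\emptyset}$ and $\mathcal P^{-1,\emptyset}$ are identical. On this problem, both $\mathbb E[1-\phi(x)]$ and $\mathbb E[1+\phi(x)]$ are at most $80\zeta$. Adding the two bounds gives $2\le160\zeta\le160c_0$, a contradiction. ∎

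**Theorem 3.** For every $m\ge200$, there is a finite family of strongly convex quadratic problems on which every $\eta$-truthful algorithm satisfies (5). Consequently, in each of the three classes and for every $d\ge1$ and $b\ge0$,
$$
c_0\,2^{-b}\le\liminf_{m\to\infty}\eta^*(m,b)\le\limsup_{m\to\infty}\eta^*(m,b)\le2LD\,2^{-b}. \tag{7}
$$

*Proof:* Let $g_i(x)=x$, placed in the first coordinate if $d>1$. Give $\lfloor m/2\rfloor$ agents the cost $f^+$ and the others the cost $f^-$, where
$$
f^\pm(x,\psi)=(3x-4\psi)^2+\tfrac12x^2\pm(4x-7.9\psi). \tag{8}
$$
On $[-1,1]^2$, the gradient has norm at most $80$. The Hessian $\left(\begin{smallmatrix}19&-24\\-24&32\end{smallmatrix}\right)$ is positive definite, with norm at most $51$. Since $f^\pm-\frac12x^2$ is convex, all the problems $\mathcal P^{e,S}$ belong to the strongly convex class.

The pair $(\alpha_i^e,\beta_i^e)$ equals $(1,0.1)$ when the sign in (8) is $e$, and $(9,15.9)$ otherwise. The average in (4) is thus at most $\frac{14}{15}+\frac5{6m}<0.94$. Lemma 3 gives (5). Taking $v=0$ gives the lower bound in (7), and Theorem 1 gives the upper bound. ∎

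We have not optimized $c_0$. Theorem 3 shows that $\log_2(1/\eta)+O(1)$ random bits are necessary and sufficient for $\eta$-truthfulness in a large network.

**Remark 4.** With $b=0$, inequality (5) says that an algorithm with small $\eta$ must, on some problem, give the aggregate a variance bounded away from zero. This has two consequences.

First, if $\mathbb E\|x-x^*\|^2\le m\delta$ on the family, where $x^*$ is the optimum, then $v\le\delta$. An algorithm therefore cannot both converge to the optimum and have $\eta\to0$ on the strongly convex class.

Second, suppose that the agents use independent local noise and communicate for $T$ rounds on a graph of maximum degree $\Delta$. Outputs of agents more than $2T$ edges apart are independent, so $v\le(\Delta+1)^{2T}/m$. For fixed $T$ and $\Delta$, we get $\eta\ge c_0-o(1)$, however large the noise variances are. This applies in particular to the algorithm of [1].

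### B. When noise can be avoided

Let $p:Q\to\mathbb R^d$ be a public price map with Lipschitz Jacobian. Let $\mathcal C(p)$ be the class of problems satisfying Assumption 1 in which
$$
f_i(x,\psi)=c_i(x)+p(\psi)^\top g_i(x)+h_i(\psi),
$$
with $c_i$ convex and $g_i$ affine. The functions $c_i,g_i,h_i$ and the set $\mathcal X_i$ are private. We take $L$ sufficiently large in terms of $p$. The map $p$ is *monotone* if $\langle p(s)-p(s'),s-s'\rangle\ge0$ for all $s,s'\in Q$.

**Theorem 4.** The following statements hold on $\mathcal C(p)$.

(i) If $p$ is monotone, then $\eta^*(m,0)=O(m^{-1/2})$.

(ii) If $p$ is not monotone, then (7) holds with $c_0$ replaced by a constant $c_p>0$.

*Proof:* See Appendix D.

Thus deterministic algorithms achieve $\eta\to0$ on $\mathcal C(p)$ exactly when $p$ is monotone. The rate in (i) cannot be improved for all monotone maps, even with noise. Indeed, the nonconvex example in Appendix C lies in $\mathcal C(p)$ for the monotone map $p(\psi)=(\psi_2,-\psi_1)$.

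## VI. Application to EV Charging

Consider the charging problem of [1] with $d$ time slots and generation capacity proportional to $m$. Let $y^i$ be user $i$'s total load, that is, its charging profile plus its non-EV demand. After a choice of units, $y^i$ ranges over a compact convex set $\mathcal Y_i\subseteq[0,1]^d$, and we require the same of reported sets. The aggregate is $\phi=\frac1m\sum_iy^i$, the price in slot $t$ is $p(\phi)_t=c\,\phi_t^{3/2}$, and user $i$ pays $p(\phi)^\top y^i$.

**Proposition 1.** Every algorithm that returns an exact minimizer of the total bill is $(3cd/m)$-truthful.

*Proof:* We have $F=mc\sum_t\phi_t^{5/2}$, so $\nabla_{y^i}F=\frac52p(\phi)$. At an optimum, each $y^i$ therefore minimizes $p(\phi)^\top y$ over $\mathcal Y_i$. This coincidence of optimum and price-taking equilibrium is known for monomial prices [13].

Let $p$ and $p'$ be the computed prices without and with a lie by user $i$. For $j\ne i$, the two optimality conditions give $\langle p-p',y^j-y'^j\rangle\le0$. Each slot's price is increasing and $\frac32c$-Lipschitz, so
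$$
\|p-p'\|^2\le\tfrac32c\,\langle p-p',\phi-\phi'\rangle\le\tfrac32c\,\|p-p'\|\sqrt d/m .
$$
The realized price is within $\frac32c\sqrt d/m$ of $p'$, and hence within $3c\sqrt d/m$ of $p$. Whatever load $\hat y\in\mathcal Y_i$ the liar draws, it pays at least $p^\top\hat y-3cd/m\ge p^\top y^i-3cd/m$. ∎

If $n$ users lie together, the same proof bounds the gain of each by $3cdn/m$. This is consistent with the gains observed in the simulations of [1], where a tenth of the fleet lies at once.

## VII. Conclusions

We have shown that $\eta$-truthfulness in large aggregative problems takes $\log_2(1/\eta)+O(1)$ random bits, and that the randomness must reach the aggregate. Strong convexity does not reduce this requirement, whereas monotonicity of the price map removes it. We have also found the optimal dependence on the number of agents for convex and nonconvex problems with $d\ge2$.

Two quantitative questions remain open. We do not know the optimal dependence on $m$ for the strongly convex class or for $d=1$. For $d\ge2$, we also do not know whether the optimal number of bits suffices when $m$ is only polynomial in $1/\eta$.

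## Appendix

### A. Proof of Lemma 1

Let $B_i(s)$ be the image under $g_i$ of the set of best responses to $s$. This correspondence is upper hemicontinuous with nonempty compact values. Kakutani's theorem gives $s\in Q$ with $ms\in\sum_i\operatorname{conv}B_i(s)$.

By the Shapley–Folkman lemma [14], we can write $ms=\sum_iy^i$ with $y^i\in\operatorname{conv}B_i(s)$ for all $i$ and $y^i\in B_i(s)$ for all but at most $d$ indices. Replacing each exceptional $y^i$ by a point of $B_i(s)$ changes the average by at most $dD/m$. If every $B_i(s)$ is convex, no replacement is needed and $\phi(x)=s$. ∎

### B. Proof of Theorem 1

Take $\varepsilon=C(\log m)^{-1/(2d)}$, with $C$ large enough that $M\le\sqrt m$. Then $1/m\le\theta\le m^{-1/4}=O(\varepsilon)$.

Since $H_k(\tilde\ell)=H_k(\ell)$, each label's counts in the two lists differ by less than $N$. After a permutation, the lists therefore differ in at most $MN=\theta m$ places. Both functions in (3) are symmetric in the labels, so
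$$
|R_{\tilde\ell}-R_\ell|\le\theta D,\qquad|U_{\tilde\ell}-U_\ell|\le2\theta LD. \tag{9}
$$

Let $x_0$ be any equilibrium, with associated point $s_0$. Choose $\hat s\in G$ within $\varepsilon$ of $s_0$, and $\hat y^i\in G$ within $\varepsilon$ of $g_i(x_0^i)$. Then $x_0^i$ satisfies (2) for $(\hat s,\hat y^i)$, so $R_\ell(\hat s)\le2\varepsilon+dD/m$. By (9), $\hat s$ belongs to the set in Line 5. In particular, Lemma 1 shows that this set is nonempty.

For the selected point $s$, Lines 5–7 and (9) give
$$
\|\phi(x)-s\|\le\varepsilon+R_\ell(s)\le3\varepsilon+dD/m+2\theta D=O(\varepsilon). \tag{10}
$$

(i) By (2) and (10), the first condition of Lemma 2 holds with $r=O(\varepsilon)$. A change of one report either leaves the counts unchanged, or lowers one count by one and raises another by one. For each integer $n$, the numbers $\lfloor(n+k)/N\rfloor$ and $\lfloor(n+1+k)/N\rfloor$ differ for exactly one seed. Hence $H_k$, and therefore $s$, changes for at most two seeds. Coupling the two runs through the same seed and using (10) gives $\omega\le2D/N+O(\varepsilon)$. Lemma 2 proves (i).

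(ii) Put $\bar V=\frac1m\sum_iV_i$. Line 5 gives $U_{\tilde\ell}(s)\le U_{\tilde\ell}(\hat s)$. By (9) and the definition of $U_i$, it follows that $\bar V(s)\le\bar V(\hat s)+O(\varepsilon)$. Finally, $F(x)/m=\bar V(s)+O(\varepsilon)$ by (2) and (10), and $F(x_0)/m=\bar V(\hat s)+O(\varepsilon)$. ∎

### C. Proof of Theorem 2

*(i) Upper bounds.* The agents relay their reports and all run the following procedure. It selects the aggregate at successively finer scales, using a truncated linear variant of the exponential mechanism [5]. Multiscale sampling has also been used to control movement in online learning [15].

*Step 1: Selection.* Let $\Gamma$ be the compact set of pairs $(s,\phi(x))$ such that $s\in Q$ and every $x^i$ is a best response to $s$. Fix $\tau\in[1/m,1]$, and put $J=\lceil\log_2m\rceil$ and $\tau_j=\tau2^{-j/2}$. Let $G_j$ be a maximal $2^{-j-1}$-separated subset of $Q$. For $z_l\in G_l$, define
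$$
P(z_1,\dots,z_j)=\min_{(s,y)\in\Gamma}\Big\{\|y-s\|+\sum_{l=1}^j2^l\tau_l\|y-z_l\|\Big\}.
$$
Lemma 1 gives $P(\emptyset)\le dD/m$. For $j=1,\dots,J$, draw $z_j\in G_j$ with probability proportional to
$$
\mu_j(z)=\big[P(z_{<j})+\tau_j-P(z_{<j},z)\big]_+ .
$$
The total weight is at least $\tau_j/2$. To see this, take $(s,y)$ attaining $P(z_{<j})$ and a point $z\in G_j$ within $2^{-j-1}$ of $y$.

Finally, choose $(s,y)$ attaining $P(z_{\le J})$, and output best responses $x^i$ to $s$ with $\phi(x)=y$. Ties are broken by a fixed rule.

*Step 2: Localization.* Suppose that $z_{\le n}$ has positive probability and that $(s,y)$ attains $P(z_{\le n})$. The draw at level $l$ increases $P$ by less than $\tau_l$, and $\sum_{l\ge j}\tau_l\le4\tau_j$. Hence, for $1\le j\le n$,
$$
P(z_{<j})+2^j\tau_j\|y-z_j\|\le P(z_{\le n})\le P(z_{<j})+4\tau_j .
$$
It follows that
$$
\|y-z_j\|\le2^{2-j},\qquad\|y-s\|\le P(z_{\le n})\le dD/m+3\tau. \tag{11}
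$$
Applying (11) at levels $n-1$ and $n$ gives $\|z_n-z_{n-1}\|\le12\cdot2^{-n}$ for $n\ge2$. Since $G_n$ is separated and $|G_1|=O(1)$, only $O(1)$ points have positive weight at any step.

*Step 3: Stability.* For adjacent problems, each $(s,y)\in\Gamma$ has a partner $(s,y')\in\Gamma'$ with $\|y-y'\|\le D/m$, and conversely. Therefore,
$$
|P(z_{\le j})-P'(z_{\le j})|\le\frac Dm\big(1+4\cdot2^j\tau_j\big).
$$
Consider a history $z_{<j}$ that has positive probability in both runs. The two weight vectors have $O(1)$ nonzero entries and total weight at least $\tau_j/2$. The total variation distance between the two laws of $z_j$ is thus at most
$$
\frac{\sum_z|\mu_j(z)-\mu_j'(z)|}{\sum_z\mu_j(z)}=O\Big(\frac1{m\tau_j}+\frac{2^j}m\Big).
$$
Couple the draws maximally at each step. If they first differ at step $j$, the output aggregates are $O(2^{-j})$ apart. This follows from (11) at level $j-1$, or from the diameter of $Q$ when $j=1$. If they never differ, the aggregates are at most $8/m$ apart. Thus
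$$
\omega\le\frac8m+\sum_{j=1}^JO\Big(\frac{2^{-j/2}}{m\tau}+\frac1m\Big)=O\Big(\frac1{m\tau}+\frac{\log m}m\Big). \tag{12}
$$

*Step 4: Regret.* For every possible output, (11) gives
$$
f_i(x^i,y)-V_i(y)\le2L\|y-s\|=O(\tau).
$$
In the convex class, let $a=f_i(x^i,s)+\langle\nabla_2f_i(x^i,s),y-s\rangle$. Smoothness gives $f_i(x^i,y)\le a+\frac L2\|y-s\|^2$. Joint convexity and the optimality of $x^i$ at $s$ give
$$
f_i(z,y)\ge a+\langle\nabla_1f_i(x^i,s),z-x^i\rangle\ge a\qquad(z\in\mathcal X_i).
$$
So in this class $f_i(x^i,y)-V_i(y)=O(\tau^2)$.

*Step 5: Reduction to $b$ bits.* There is a surjection $\gamma:[0,1]\to Q$ with $\|\gamma(t)-\gamma(t')\|\le C|t-t'|^{1/d}$ [16]. Order the finitely many possible outputs by a chosen $\gamma$-preimage of their aggregate. Cut their distribution into $N$ consecutive pieces of mass $1/N$, splitting atoms if necessary. On seed $k$, return the first output in piece $k$.

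The pieces occupy intervals $I_k\subseteq[0,1]$ with disjoint interiors. The law of the aggregate therefore moves in $W_1$ by at most $\frac CN\sum_k|I_k|^{1/d}\le CN^{-1/d}$. This adds $O(2^{-b/d})$ to (12) and preserves the bounds of Step 4.

Lemma 2 now proves (i), with $\tau=m^{-1/2}$ in the nonconvex class and $\tau=m^{-1/3}$ in the other two.

*(ii) Lower bounds.* We use two coordinates of the aggregate. Let $q=1$ for the nonconvex class and $q=2$ for the convex class. Put $n=\lceil m^{q/(q+1)}\rceil\le m/2$ and $\delta=n/m$.

Each of the first $n$ agents has $\mathcal X_i=\{0\}$, a constant contribution $g_i=(\sigma_i,0)$ with $\sigma_i=\pm1$, and cost $-\psi_2$. Every other agent has $\mathcal X_i=[-1,1]$ and $g_i(x)=(0,x)$. Its cost is $-x\psi_1$ if $q=1$, and $(\delta x-\psi_1)^2$ if $q=2$.

When all $\sigma_i$ equal $\sigma$, we have $\phi_1=\sigma\delta$ regardless of the decisions. An agent $i>n$ can report the constraint set $\{\sigma\}$, so
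$$
\delta^q\,\mathbb E(1-\sigma x^i)^q\le\eta .
$$
If $\eta\le(\delta/2)^q$, then $\mathbb E[\sigma x^i]\ge\frac12$ for all $i>n$, and hence $\sigma\,\mathbb E\phi_2\ge\frac14$.

In that case, change the $\sigma_i$ from $-1$ to $1$ one at a time. Some change raises $\mathbb E\phi_2$ by at least $1/(2n)$. The agent concerned gains this amount by reporting $\sigma_i=1$ when its true value is $-1$. Therefore,
$$
\eta\ge\min\{(\delta/2)^q,\ 1/(2n)\}=\Omega\big(m^{-q/(q+1)}\big).\qquad∎
$$

### D. Proof of Theorem 4

(i) Let $\tau=m^{-1/2}$, and use the Tikhonov-regularized price $\pi(s)=p(s)+\tau s$. Apply the argument of Appendix A to the costs $c_i(x)+\pi(s)^\top g_i(x)$. The sets $B_i(s)$ are convex, so there is a decision $x$ in which every $x^i$ minimizes $c_i+\pi(\phi(x))^\top g_i$ over $\mathcal X_i$. The algorithm returns such a decision by a fixed rule. The first condition of Lemma 2 then holds with $r=\tau D^2$.

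Consider problems differing in entry $i$, and write $s=\phi(x)$ and $s'=\phi'(x')$. For $j\ne i$, adding the two optimality inequalities gives
$$
\langle\pi(s)-\pi(s'),g_j(x^j)-g_j(x'^j)\rangle\le0 .
$$
If $L_p$ is the Lipschitz constant of $p$, monotonicity yields
$$
\tau\|s-s'\|^2\le\langle\pi(s)-\pi(s'),s-s'\rangle\le\frac Dm(L_p+\tau)\|s-s'\| .
$$
Thus $\omega=O(1/(m\tau))$, and Lemma 2 proves (i).

(ii) Since $p$ is continuously differentiable and not monotone, there are an interior point $s_0$ of $Q$ and a unit vector $a$ with $a^\top\nabla p(s_0)a=-\kappa<0$. For small $\rho>0$, put $\lambda=\kappa\rho^2/24$ and $t=a^\top(\psi-s_0)/\rho$. For $x\in[-1,1]$, define
$$
\begin{aligned}
g_i(x)&=s_0+\rho xa,\\
c_i(x)&=\lambda\big(\tfrac{19}2x^2\pm4x\big)-\rho x\,a^\top p(s_0),\\
h_i(\psi)&=\lambda\big(16t^2\mp7.9t\big)-p(\psi)^\top s_0,
\end{aligned}
$$
with signs assigned as in Theorem 3. The Lipschitz constants of $f_i$ and $\nabla f_i$ are bounded in terms of $p$ and $d$, so these problems belong to $\mathcal C(p)$.

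Every feasible aggregate equals $s_0+\rho ta$ with $t=\frac1m\sum_ix^i$. At such points,
$$
\frac{f_i}{\lambda}=f^\pm(x,t)+\frac{24}\kappa\,x\,\xi(t),\qquad\xi(t)=\frac{a^\top\big(p(s_0+\rho ta)-p(s_0)\big)}\rho+\kappa t .
$$
Here $\xi(0)=\xi'(0)=0$, and $\xi'$ is $O(\rho)$-Lipschitz. On $[-1,1]^2$, the gradient of the perturbation is therefore $O(\rho)$ in both size and Lipschitz constant.

The functions (8) have a positive definite Hessian of norm at most $51$, and they satisfy (4) with a margin that is uniform in $m\ge200$. For one sufficiently small $\rho$, the functions $f_i/\lambda$ of $(x,t)$ thus satisfy all hypotheses of Lemma 3. Hence $\eta^*(m,b)\ge\lambda c_02^{-b}$ for all $m\ge200$, and we take $c_p=\lambda c_0$. The upper bound follows from Theorem 1. ∎
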